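\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\A}{\mathbf A}
\newcommand{\T}{\mathrm T}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ta}{\widetilde{\mathbf a}}
\newcommand{\sq}[1]{\|#1\|_2^2}
\newcommand{\AF}{\|\mathbf A\|_{\mathrm F}^2}
\DeclareMathOperator{\ran}{range}

\title{A short proof of the tight bounds for the randomized extended Kaczmarz and Gauss-Seidel algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a 2018 preprint, Du stated attainable mean square error bounds for the randomized extended Kaczmarz and Gauss-Seidel algorithms. As printed, these bounds are false, already for the $2\times2$ identity matrix. We give a short, self-contained proof of their known corrected form, under the original hypotheses and with the case of equality. One scalar identity handles both the row steps and the column steps, and one chain of inequalities proves the bound for both algorithms.
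\end{abstract}

\noindent{\bf Key words.} randomized extended Kaczmarz, randomized extended Gauss-Seidel, least squares, potential function, tight bound

\smallskip
\noindent{\bf AMS subject classifications.} 65F10, 65F20

\section{Introduction}
The randomized Kaczmarz (RK) algorithm \cite{SV} and the randomized Gauss-Seidel (RGS) algorithm \cite{LL} work on a linear system
\[
\A\mb x=\mb b,\qquad \mb 0\ne\A\in\R^{m\times n},\quad \mb b\in\R^m,
\]
one row or one column at a time. Their extensions, REK \cite{ZF} and REGS \cite{MNR}, use both rows and columns. They converge to the minimum norm least squares solution $\A^\dag\mb b$ with no assumption on rank or consistency.

Let $\sigma_r$ be the least positive singular value of $\A$, and put
\[
\rho:=1-\sigma_r^2/\AF,\qquad \mb b_\perp:=(\mb I-\A\A^\dag)\mb b .
\]
The mean square error bounds of \cite{ZF,MNR} decay like $\rho^{\lfloor k/2\rfloor}$. For the variant REK-S (Algorithm 1 below), Du \cite[Theorem 2.3]{Du18} stated that
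\begin{equation}\label{printed}
\E\sq{\mb x^k-\A^\dag\mb b}\le\rho^k\sq{\mb x^0-\A^\dag\mb b}
+\frac{\rho^k(1-\rho^k)}{\sigma_r^2}\sq{\mb z^0-\mb b_\perp},
\end{equation}
with equality when the positive singular values of $\A$ coincide. Theorem 3.4 of \cite{Du18} is the analogous statement for REGS.

{\it Neither statement is true as printed}; section 4 gives a counterexample. The slip is in the last display of each proof. There a recurrence $e_k\le\rho e_{k-1}+C\rho^k$ is unrolled to give the term $C\rho^k\sum_{l=0}^{k-1}\rho^l$, whereas it gives $Ck\rho^k$. The last coefficient in \eqref{printed} should therefore be $k\rho^k/\AF$. This correction is not ours. Du and Sun \cite[Theorem 3]{DS} obtain the correct coefficient for a generalization of REK. To our recollection it also appears in the journal version \cite{Du19} of \cite{Du18}, which we were unable to consult. The factor $\rho^k(1-\rho^k)$ has nevertheless been quoted since \cite[Theorem 2.1]{JMM}.

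The simplest complete proof known to us is that of \cite{Du18} with its last display repaired. It first proves a convergence theorem for the column steps. It then compares each row step with a noise-free step, as in \cite{Needell,ZF}, splits the error into two orthogonal parts, and estimates these separately. Later analyses of extended methods retain this splitting; see, for example, \cite{DS,WLWZ,BLXLW}.

\medskip
{\it Main contributions}. We prove both corrected theorems, including their equality cases, without these intermediate stages (see Table \ref{t1}). We measure how an RK step changes the norm of the iterate itself, for a system with a variable right-hand side. The change is a difference of two squares, and this one formula covers both halves of an REK iteration. A weighted sum of the two errors then contracts by $\rho$ if its weight is shifted by one per iteration.

\begin{table}[htp]
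\centering
\caption{The parts of the two proofs.}\label{t1}
\smallskip
{\small
\begin{tabular}{l|l|l}\toprule
 & \cite{Du18}, repaired & this paper\\ \hline
row step & auxiliary iterate, splitting, two estimates & identity \eqref{id}, summed\\
column step & separate theorem, proved with projectors & the same identity\\
$k$ iterations & inhomogeneous recurrence & one contraction\\
REGS & two further theorems, each proved anew & a substitution\\ \bottomrule
\end{tabular}}
\end{table}

The gain is one of economy, and the tools have precedents. The inequality in Lemma \ref{step} is a case of the noisy RK estimate of Zouzias and Freris \cite[Theorem 7]{ZF}, which refines that of Needell \cite{Needell}. We prove it directly by expanding a square, as is customary for stochastic gradient methods. Potentials with time-dependent weights are standard in optimization \cite{BG}. Jarman, Mankovich, and Moorman \cite{JMM} use a fixed weighted sum of the same two errors for a family of methods that tends to REK, and note that their estimate yields no bound for the REK solution in the limit. The substitution in section 3 is due to Dumitrescu \cite{Dum}. No result from these papers is assumed in our proofs.

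\medskip
{\it Organization of the paper}. Section 2 contains the proof for REK, and section 3 transfers it to REGS. Section 4 works out the counterexample to \eqref{printed}, and section 5 concludes.

\medskip
{\it Notation and preliminaries}. The $j$th column of $\A$ is $\mb a_j$, its $i$th row is $\ta_i^\T$, and its positive singular values are $\sigma_1\ge\dots\ge\sigma_r$. We write $\A^\dag$ for the Moore-Penrose pseudoinverse, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\mb e_j$ for the $j$th coordinate vector. Recall that $\A^\dag\mb b\in\ran(\A^\T)$ and $\A^\T\mb b_\perp=\mb 0$. Random indices are drawn independently, and arithmetic is exact. For $\mb B\in\{\A,\A^\T\}$, expansion in singular vectors gives
\begin{equation}\label{sv}
\sq{\mb B\mb y}\ge\sigma_r^2\sq{\mb y}\qquad\text{for all }\mb y\in\ran(\mb B^\T),
\end{equation}
with equality if $\sigma_1=\sigma_r$.

\section{Randomized Kaczmarz and its extension}
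An {\it RK step} \cite{SV} for a system $\mb B\mb y=\mb c$ selects the $i$th row $\mb a^\T$ of $\mb B$ with probability $\sq{\mb a}/\|\mb B\|_{\mathrm F}^2$ and replaces the current vector $\mb y$ by
\[
\mb y^+=\mb y-\frac{\mb a^\T\mb y-c_i}{\sq{\mb a}}\,\mb a .
\]

\begin{lemma}\label{step}
If $\mb B\in\{\A,\A^\T\}$, $\mb y\in\ran(\mb B^\T)$, and $\mb c\in\ran(\mb B)$, then
\[
\E\sq{\mb y^+}\le\rho\sq{\mb y}+\sq{\mb c}/\AF ,
\]
with equality if $\sigma_1=\sigma_r$.
\end{lemma}

\begin{proof}
The step changes only the component of $\mb y$ along $\mb a$, and $\mb a^\T\mb y^+=c_i$. Hence
\begin{equation}\label{id}
\sq{\mb a}\bigl(\sq{\mb y^+}-\sq{\mb y}\bigr)=c_i^2-(\mb a^\T\mb y)^2 .
\end{equation}
A zero row is never selected, and for it the right side vanishes because $\mb c\in\ran(\mb B)$. Summing over the rows therefore gives
$\AF\bigl(\E\sq{\mb y^+}-\sq{\mb y}\bigr)=\sq{\mb c}-\sq{\mb B\mb y}$.
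Now apply \eqref{sv}.
\end{proof}

Algorithm 1 is the version of REK analyzed in \cite{Du18}. The original version \cite{ZF} has $z_i^{k-1}$ in place of $z_i^k$.

\begin{center}
\begin{tabular}{l}\toprule
{\bf Algorithm 1}. REK-S \cite{Du18}\\ \midrule
Start from $\mb x^0\in\ran(\A^\T)$ and $\mb z^0\in\mb b+\ran(\A)$\\
{\bf for} $k=1,2,\ldots$ {\bf do}\\
\qquad Draw a column index $j$ with probability $\sq{\mb a_j}/\AF$\\[2pt]
\qquad $\displaystyle\mb z^k=\mb z^{k-1}-\frac{\mb a_j^\T\mb z^{k-1}}{\sq{\mb a_j}}\mb a_j$\\[10pt]
\qquad Draw a row index $i$ with probability $\sq{\ta_i}/\AF$\\[2pt]
\qquad $\displaystyle\mb x^k=\mb x^{k-1}-\frac{\ta_i^\T\mb x^{k-1}-b_i+z_i^k}{\sq{\ta_i}}\ta_i$\\ \bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{rek}
For every $k\ge1$, the iterates of {\rm REK-S} satisfy
\begin{equation}\label{tight}
\E\sq{\mb x^k-\A^\dag\mb b}\le\rho^k\sq{\mb x^0-\A^\dag\mb b}
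+\frac{k\rho^k}{\AF}\sq{\mb z^0-\mb b_\perp},
\end{equation}
with equality if $\sigma_1=\sigma_r$.
\end{theorem}

\begin{proof}
In terms of the errors $\mb u^k=\mb x^k-\A^\dag\mb b$ and $\mb w^k=\mb z^k-\mb b_\perp$, the updates read
\[
\mb w^k=\mb w^{k-1}-\frac{\mb a_j^\T\mb w^{k-1}}{\sq{\mb a_j}}\mb a_j,\qquad
\mb u^k=\mb u^{k-1}-\frac{\ta_i^\T\mb u^{k-1}+w_i^k}{\sq{\ta_i}}\ta_i .
\]
These are RK steps for $\A^\T\mb w=\mb 0$ and $\A\mb u=-\mb w^k$. The vectors $\mb w^k$ and $\mb u^k$ start in $\ran(\A)$ and $\ran(\A^\T)$, respectively, and stay there because they move along columns and rows of $\A$. So Lemma \ref{step} applies to each step, conditionally on all earlier draws.

For $t\ge0$ put $V_k(t)=\E\bigl[\sq{\mb u^k}+t\sq{\mb w^k}/\AF\bigr]$. Applying the lemma to the row step and then to the column step gives
\begin{equation}\label{shift}
V_k(t)\le\E\left[\rho\sq{\mb u^{k-1}}+(t+1)\frac{\sq{\mb w^k}}{\AF}\right]\le\rho\,V_{k-1}(t+1).
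\end{equation}
Thus $V_k(0)\le\rho V_{k-1}(1)\le\dots\le\rho^kV_0(k)$, which is \eqref{tight}. If $\sigma_1=\sigma_r$, every use of the lemma is an equality.
\end{proof}

\begin{remark}\label{fails}
The last coefficient in \eqref{printed} equals $(1+\rho+\dots+\rho^{k-1})\rho^k/\AF$. The equality case of Theorem \ref{rek} therefore shows that \eqref{printed} fails whenever $\sigma_1=\sigma_r$, $r\ge2$, $k\ge2$, and $\mb z^0\ne\mb b_\perp$.
\end{remark}

\begin{remark}\label{phases}
The bound \eqref{printed} does hold for a different order of the steps, advocated in \cite{Dum}: take all $k$ column steps first, and then $k$ RK steps for $\A\mb x=\mb b-\mb z^k$. For this order, Lemma \ref{step} gives
\[
\E\sq{\mb w^k}\le\rho^k\sq{\mb w^0},\qquad
\E\sq{\mb u^k}\le\rho^k\sq{\mb u^0}+\frac{1+\rho+\dots+\rho^{k-1}}{\AF}\,\E\sq{\mb w^k}.
\]
Together these yield \eqref{printed}, with equality if $\sigma_1=\sigma_r$; compare \cite[Theorems 2 and 7]{ZF}.
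\end{remark}

\section{Randomized Gauss-Seidel and its extension}
Algorithm 2 is Du's reformulation of the REGS algorithm of Ma, Needell, and Ramdas \cite{MNR}. Here $\mb x^k$ is the RGS iterate, and $\mb z^k$ is the approximation to $\A^\dag\mb b$.

\begin{center}
\begin{tabular}{l}\toprule
{\bf Algorithm 2}. REGS-E \cite{Du18}\\ \midrule
Start from $\mb x^0\in\R^n$ and $\mb z^0\in\ran(\A^\T)$\\
{\bf for} $k=1,2,\ldots$ {\bf do}\\
\qquad Draw a column index $j$ with probability $\sq{\mb a_j}/\AF$\\[2pt]
\qquad $\displaystyle\mb x^k=\mb x^{k-1}-\frac{\mb a_j^\T(\A\mb x^{k-1}-\mb b)}{\sq{\mb a_j}}\mb e_j$\\[10pt]
\qquad Draw a row index $i$ with probability $\sq{\ta_i}/\AF$\\[2pt]
\qquad $\displaystyle\mb z^k=\mb z^{k-1}-\frac{\ta_i^\T(\mb z^{k-1}-\mb x^k)}{\sq{\ta_i}}\ta_i$\\ \bottomrule
\end{tabular}
\end{center}

Dumitrescu \cite{Dum} observed that the column steps of REK compute the residuals of RGS. Because of this, Algorithm 2 needs no analysis of its own.

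\begin{theorem}\label{regs}
For every $k\ge1$, the iterates of {\rm REGS-E} satisfy
\[
\E\sq{\mb z^k-\A^\dag\mb b}\le\rho^k\sq{\mb z^0-\A^\dag\mb b}
+\frac{k\rho^k}{\AF}\sq{\A\mb x^0-\A\A^\dag\mb b},
\]
with equality if $\sigma_1=\sigma_r$.
\end{theorem}

\begin{proof}
With $\mb r^k=\mb b-\A\mb x^k\in\mb b+\ran(\A)$, the updates give
\[
\mb r^k=\mb r^{k-1}-\frac{\mb a_j^\T\mb r^{k-1}}{\sq{\mb a_j}}\mb a_j,\qquad
\mb z^k=\mb z^{k-1}-\frac{\ta_i^\T\mb z^{k-1}-b_i+r_i^k}{\sq{\ta_i}}\ta_i .
\]
This is Algorithm 1 with $(\mb z^k,\mb r^k)$ in the role of $(\mb x^k,\mb z^k)$. Since $\mb r^0-\mb b_\perp=\A\A^\dag\mb b-\A\mb x^0$, the claim is Theorem \ref{rek}.
\end{proof}

\section{A numerical example}
We compute one case exactly, without using the theorems above. Run REK-S with $\A=\mb I\in\R^{2\times2}$, $\mb b=\mb z^0=\mb e_1$, and $\mb x^0=\mb 0$. Then $\rho=1/2$, $\sigma_r=1$, $\AF=2$, and both initial errors have norm one.

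Steps with index $2$ change nothing. The vector $\mb z^k$ equals $\mb e_1$ until column $1$ is drawn, and is $\mb 0$ from then on. The first subsequent draw of row $1$ moves $\mb x^k$ from $\mb 0$ to the solution $\mb e_1$, where it stays. So the squared error after $k$ iterations is $0$ or $1$. It is $1$ exactly when column $1$ has not been drawn, or when it was first drawn in some iteration $l\le k$ and row $1$ was missed in iterations $l,\dots,k$. Hence
\[
\E\sq{\mb x^k-\A^\dag\mb b}=2^{-k}+\sum_{l=1}^k2^{-l}\,2^{-(k-l+1)}=\Bigl(1+\frac k2\Bigr)2^{-k}.
\]
This equals the right side of \eqref{tight}. The right side of \eqref{printed} is $(2-2^{-k})2^{-k}$, which is smaller for all $k\ge2$ (see Table \ref{t2}). The ratio of the two is unbounded, so no constant factor can repair \eqref{printed}. By the substitution in section 3, the same system with $\mb x^0=\mb z^0=\mb 0$ refutes \cite[Theorem 3.4]{Du18}.

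\begin{table}[htp]
\centering
\caption{The mean square error of {\rm REK-S} and the two bounds in the example.}\label{t2}
\smallskip
\begin{tabular}{l|cccc}\toprule
$k$ & $1$ & $2$ & $3$ & $4$\\ \hline
exact error, and right side of \eqref{tight} & $3/4$ & $8/16$ & $20/64$ & $48/256$\\
right side of \eqref{printed} & $3/4$ & $7/16$ & $15/64$ & $31/256$\\ \bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The tight bounds for REK and REGS follow, for every linear system, from the identity \eqref{id} and the contraction \eqref{shift}. Their coefficient $k\rho^k/\AF$ is exact whenever $\sigma_1=\sigma_r$. The smaller coefficient printed in \cite{Du18} is false in general for the alternating algorithms, and is valid when all column steps precede all row steps.

\end{document}
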